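# A Short Proof That Generic Existence Implies Generic Well-Posedness in Game Determined Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a completely regular space in which the second player has a winning strategy in the determination game, and let $f$ be a proper lower semicontinuous function on $X$ which is bounded from below. Kenderov and Revalski proved that if the bounded continuous perturbations of $f$ generically attain their infimum, then they are generically well posed. We give a short self-contained proof, in which the strategy is used only to partition $X$ and each density statement needs a single bump function. Neither the solution mapping nor the Banach–Mazur game is involved, and lower semicontinuity turns out to be unnecessary.

**Key words:** Baire category • Determination game • Exhaustive partition • Variational principle • Well-posed problem

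**Mathematics Subject Classifications (2020):** Primary: 49K40; Secondary: 54E52, 90C48, 91A44

## 1 Introduction

Throughout, $X$ is a completely regular space and $f:X\to\mathbb R\cup\{+\infty\}$ is bounded from below and *proper*, that is, not identically $+\infty$. We perturb $f$ by elements of $C(X)$, the space of bounded continuous real functions on $X$ with the sup-norm. A net $(x_\lambda)$ is *minimizing* for $f+g$ if $(f+g)(x_\lambda)\to\inf_X(f+g)$, and $f+g$ is *well posed* if each such net has a cluster point. Put

$$E(f):=\{g\in C(X): f+g \text{ attains its infimum}\},$$
$$W(f):=\{g\in C(X): f+g \text{ is well posed}\}.$$

A *residual* set is the complement of a set of the first Baire category.

Our subject is the passage from residuality of $E(f)$ to residuality of $W(f)$. The relevant condition on $X$ is given by the *determination game* $DG(X)$. In round $n\ge1$, the player $\Sigma$ picks a nonempty set $A_n\subset B_{n-1}$, where $B_0:=X$. The player $\Omega$ answers with a nonempty relatively open subset $B_n$ of $A_n$. With $K:=\bigcap_n\overline{B_n}$, the play is won by $\Omega$ if either $K=\emptyset$, or

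$$K \text{ is compact and every open set containing } K \text{ contains some } B_n. \tag{1}$$

A *strategy* $\omega$ for $\Omega$ prescribes a legal answer $B_n=\omega(A_1,B_1,\dots,A_n)$ in every position. A finite or infinite play in which $\Omega$ always answers in this way is an *$\omega$-play*, and $\omega$ is *winning* if $\Omega$ wins all infinite $\omega$-plays. Spaces admitting such a strategy are called *game determined*. Metrizable spaces and Borel subsets of compact Hausdorff spaces are among them (see [4, 7]).

Kenderov and Revalski ([7], Theorem 20.3) proved that if $X$ is game determined, $f$ is lower semicontinuous and $E(f)$ is residual, then $W(f)$ is residual. They run $DG(X)$ in parallel with a Banach–Mazur game in $C(X)$ and transfer the moves by the solution mapping $g\mapsto\operatorname{argmin}(f+g)$. This rests on three earlier results: an exact perturbation lemma ([7], Proposition 20.1), several properties of the solution mapping from [1], and Oxtoby's game characterization of residual sets [10]. Solution mappings are also the tool of the recent work [3] on supinf problems.

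In Theorem 3 we obtain the result without any of these three. The idea is to make the answers of $\Omega$ in each round into a partition of $X$, so that every point of $X$ determines a play. For a generic $g$, the near-minimizers of $f+g$ lie in one piece of each partition. If $f+g$ has a minimizer, these pieces form the play determined by that minimizer, and (1) gives well-posedness.

Both devices have a history. Turning a strategy into partitions is the method by which Kenderov and Moors [5, 6] characterized fragmentability, building on Ribarska [11]. It is closely related to the exhaustive sieves of Michael [9] and of Telgársky and Wicke [12]. Open dense sets of perturbations with localized near-minimizers come from the variational principle of Deville, Godefroy and Zizler [2]; see also Lassonde and Revalski [8], and Theorem 2.1 of Topalova and Zlateva [13]. Our contribution is the observation that these two devices together yield the theorem. We prove both in the form needed.

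## 2 Preliminary Notions and Results

Adapting a term from [9], we call a family $\mathcal P$ of subsets of $X$ *exhaustive* if every nonempty $S\subset X$ has a nonempty relatively open subset which is contained in a member of $\mathcal P$. The first proposition concerns only the game.

**Proposition 1.** *Let $\omega$ be a strategy for $\Omega$ in $DG(X)$. Then there are exhaustive partitions $\mathcal P_1,\mathcal P_2,\dots$ of $X$ such that, for each $x\in X$, the members $B_n\in\mathcal P_n$ containing $x$ are the successive moves of $\Omega$ in an $\omega$-play.*

*Proof.* Start with $\mathcal P_0:=\{X\}$ and attach the empty play to $X$. Suppose that $\mathcal P_n$ is an exhaustive partition and that each $B\in\mathcal P_n$ has an attached $\omega$-play $p$ of $n$ rounds, ending with $B$ if $n\ge1$. For each such $B$ and $p$, define by transfinite recursion

$$A^\xi:=B\setminus\bigcup_{\eta<\xi}B^\eta,\qquad B^\xi:=\omega(p,A^\xi),$$

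for as long as $A^\xi\neq\emptyset$. The sets $B^\xi$ are nonempty and disjoint, so the recursion stops, and they then partition $B$. Attach the play $(p,A^\xi,B^\xi)$ to $B^\xi$, and let $\mathcal P_{n+1}$ consist of the sets $B^\xi$ obtained from all $B\in\mathcal P_n$.

To see that $\mathcal P_{n+1}$ is exhaustive, let $S\neq\emptyset$. Take a nonempty relatively open $S'\subset S$ lying in some $B\in\mathcal P_n$, and take the least $\xi$ for which $B^\xi$ meets $S'$. Then $S'\subset A^\xi$. As $B^\xi$ is open in $A^\xi$, the nonempty set $S'\cap B^\xi$ is open in $S'$, hence in $S$.

Finally, the finite plays attached to the members containing a given $x$ extend one another, so together they form an infinite $\omega$-play. ■

The second proposition concerns only the perturbations. We use the convention $\inf\emptyset=+\infty$.

**Proposition 2.** *Let $\mathcal P$ be an exhaustive family, and let $G(\mathcal P)$ be the set of all $g\in C(X)$ such that, for some $B\in\mathcal P$,*

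$$\inf_X(f+g)<\inf_{X\setminus B}(f+g). \tag{2}$$

*Then $G(\mathcal P)$ is open and dense in $C(X)$.*

*Proof.* Changing $g$ by at most $\delta$ in norm moves a finite infimum in (2) by at most $\delta$ and leaves an infinite one infinite. Hence $G(\mathcal P)$ is open.

Given $g\in C(X)$ and $\varepsilon>0$, put $m:=\inf_X(f+g)\in\mathbb R$ and $S:=\{x:(f+g)(x)<m+\varepsilon\}$. Since $S\neq\emptyset$, there are an open set $U$ and a set $B\in\mathcal P$ with $\emptyset\ne S\cap U\subset B$. Take $z\in S\cap U$ and a continuous $\varphi:X\to[0,1]$ with $\varphi(z)=1$ and $\varphi=0$ outside $U$. Let $h:=g-\varepsilon\varphi$.

Then $(f+h)(z)<m$. On the other hand, $f+h\ge m$ outside $U$, where $h=g$, and also outside $S$, where $f+g\ge m+\varepsilon$. Thus $f+h\ge m$ outside $B$. So $h\in G(\mathcal P)$, and $\|h-g\|_\infty=\varepsilon$. ■

## 3 Generic Well-Posedness of the Perturbed Problems

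We can now prove the main result. For lower semicontinuous $f$, its last assertion is Theorem 20.3 of [7].

**Theorem 3.** *Let $X$ be a completely regular space such that $\Omega$ has a winning strategy in $DG(X)$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and bounded from below. Then $E(f)\setminus W(f)$ is of the first category in $C(X)$. In particular, if $E(f)$ is residual in $C(X)$, then so is $W(f)$.*

*Proof.* Let $\mathcal P_n$, $n\ge1$, be the partitions given by Proposition 1 for a winning strategy $\omega$. By Proposition 2 it suffices to show that

$$E(f)\cap\bigcap_nG(\mathcal P_n)\subset W(f).$$

Let $g$ belong to the left-hand side, let $x$ minimize $f+g$, and for each $n$ take $B_n\in\mathcal P_n$ satisfying (2). By (2), each $B_n$ contains $x$. Hence the sets $B_n$ are the moves of $\Omega$ in an $\omega$-play, and $K=\bigcap_n\overline{B_n}$ is nonempty. Since $\omega$ is winning, (1) holds.

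Suppose that a minimizing net for $f+g$ has no cluster point. Then each point of $K$ has an open neighborhood which the net eventually avoids. Finitely many of these cover $K$, and their union contains some $B_n$. So the net is eventually outside $B_n$. This contradicts (2), because the net is minimizing. Thus $g\in W(f)$. ■

The assumption on $X$ cannot be omitted, by Example 20.4 of [7]. The following example shows that "of the first category" cannot be replaced by "nowhere dense".

*Example 4.* Let $X=\ell_2$ with the norm topology, and let $f\equiv0$. The player $\Omega$ wins by choosing $B_n$ of diameter less than $1/n$. For $g\in C(X)$ and $\varepsilon>0$, the function $h:=\max\{g,\inf_Xg+\varepsilon\}$ is within $\varepsilon$ of $g$ and attains its infimum at all points of some ball. This ball contains a sequence without cluster points, so $h\in E(f)\setminus W(f)$. Hence $E(f)\setminus W(f)$ is dense in $C(X)$.

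## 4 Concluding Remarks

Let us indicate why the tools of [7] are no longer needed. There the moves of $\Sigma$ are sets of exact minimizers. One must therefore produce such minimizers, identify the limit set of the play with the solution set, and finally turn the terms of a minimizing net into exact minimizers of nearby problems. The strict inequality (2) replaces all three steps: it is an open condition, one bump function achieves it, and it controls minimizing nets directly. Moreover, the partitions are fixed before any perturbation is considered. So the required open dense sets can be written down at once, and no game or limiting process in $C(X)$ is necessary.

Proposition 2 also gives Theorem 20.7 of [7], this time with no game at all. A metric $d$ *fragments* $X$ if, for every $n$, the family $\mathcal D_n$ of sets of $d$-diameter less than $1/n$ is exhaustive. Let $T(f)$ be the set of those $g\in W(f)$ for which $f+g$ has exactly one minimizer.

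**Theorem 5.** *Let the completely regular space $X$ be fragmented by a metric $d$ whose topology contains that of $X$, and let $f$ be proper and bounded from below. Then $E(f)\setminus T(f)$ is of the first category in $C(X)$. In particular, if $E(f)$ is residual, then so is $T(f)$.*

*Proof.* Let $g\in E(f)\cap\bigcap_nG(\mathcal D_n)$ and let $x$ minimize $f+g$. For each $n$, a set $B\in\mathcal D_n$ satisfying (2) contains all minimizers and a tail of every minimizing net. Hence $x$ is the only minimizer, and every minimizing net converges to $x$ in the metric $d$, therefore also in $X$. Thus $g\in T(f)$. The sets $G(\mathcal D_n)$ are open and dense by Proposition 2, and the assertion follows. ■
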